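# Conditioning Gaussian Processes on Arbitrary Continuous Data: A Threshold Near Analyticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian process whose values are known on an infinite set is conditioned, in practice, on finitely many linear functionals of that information, such as point values or integrals against a Rayleigh–Ritz basis. We ask when the functionals can be chosen so that the conditional means converge uniformly for every continuous data function. On a torus of any dimension, we show that this is possible for stationary kernels whose spectrum decays regularly and no faster than $\exp\{-C|\xi|/(\log|\xi|\log\log|\xi|)\}$. This class contains infinitely differentiable kernels, and the error is within a constant of the best trigonometric approximation. On the circle, no choice of functionals succeeds if consecutive spectral coefficients eventually decrease by a fixed factor. Thus the spectrum $\exp(-|\xi|^a)$ on the circle admits a convergent scheme if and only if $a<1$, and even then point values never suffice. For the square exponential kernel on a segment, the least Lebesgue constant attainable with $N$ functionals has order exactly $\log N$.

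## 1 Introduction

Gaussian processes are often used to model a function that is already known on part of its domain, such as a boundary. Nicholson et al. [2022] describe the conditional distribution given the values $g$ on a set $T_0$ by orthogonal projection in the reproducing kernel Hilbert space (RKHS) of the covariance kernel $k$. Their formulas require the data to lie in the RKHS on $T_0$, which is rarely the case. They compute with the Rayleigh–Ritz method of Oya et al. [2009], and their experiments suggest two things: that the RKHS assumption can be dropped for universal kernels, and that the Rayleigh–Ritz method is then better than interpolation. This paper examines when these suggestions are true.

To illustrate, let $X$ be a centered process with kernel $k$, and let $\nu_1,\dots,\nu_N$ be linearly independent measures on $T_0$ with span $V$. Write $K\nu=\int k(\cdot,t)\,\nu(dt)$. The mean of $X$ given $\nu_i(X)=\nu_i(g)$, $i\le N$, is
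$$P_Vg=\sum_{i,j}(\Gamma^{-1})_{ij}\,\nu_j(g)\,K\nu_i,\qquad \Gamma_{ij}=\nu_i(K\nu_j).$$
Point masses give interpolation, and eigenfunctions give spectral truncation. Taking $\nu_i=v_i\,dt$ gives the Rayleigh–Ritz method with trial functions $v_i$ and all Ritz pairs retained. We call $V$ a *design*. A sequence of designs is *convergent* if $P_Vg\to g$ uniformly on $T_0$ for every $g\in C(T_0)$. The question is which kernels admit one.

Several partial answers exist. Steinwart [2024] proves convergence of general linear schemes for almost every sample path, which says nothing about a prescribed $g$. Winkle [2026] studies the exact conditional mean on subgroups, mainly in $L^2$. For interpolation, Vazquez and Bect [2009] reduce convergence on continuous functions to a bound on Lebesgue constants. Such bounds are known for Sobolev kernels on closed manifolds [Hangelbroek et al., 2010] and on intervals [Ehring et al., 2025]. The latter authors conjecture that they fail for the square exponential kernel at quasi-uniform points. These bounds concern finite smoothness and point values, and they leave open what other functionals can achieve.

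We prove the following for stationary kernels with Fourier coefficients $\lambda_\xi=e^{-\omega(\xi)}>0$.

- On a torus of any dimension, convergent designs exist if $|\nabla\omega(\xi)|=O(1/(\log|\xi|\log\log|\xi|))$, with corresponding bounds on higher derivatives (Theorem 3.4). The designs are nested and their degrees double at each step.
- On the circle, none exist if $\omega(\xi+1)-\omega(\xi)$ is eventually bounded below by a positive constant (Theorem 4.2).
- On the circle, for $\omega=|\xi|/\log^\beta(e+|\xi|)$, the threshold lies at $\beta=1$ among trigonometric designs whose degree is polynomial in their dimension (Corollary 5.2).

For the square exponential kernel on a segment, we show that no convergent designs exist and find the optimal growth of the Lebesgue constants (Theorem 4.3). For $\omega=|\xi|^a$ on the circle with $0<a<1$, interpolation and spectral truncation both fail, while a suitable Rayleigh–Ritz basis succeeds.

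The difficulty is that a stable design for a very smooth kernel must nearly commute with translations. A projection of large finite rank that commutes with them exactly has large norm, by the solution of Littlewood's conjecture [Konyagin, 1981; McGehee et al., 1981]. Bounded orthogonal projections onto trigonometric polynomials are known from wavelet theory [Offin and Oskolkov, 1993; Lorentz and Sahakian, 1994], but at degree $n$ they couple frequencies a distance of order $n$ apart. Our main construction reduces this distance to $O(\log n\log\log n)$, and we show that it cannot be $o(\log n)$.

Section 2 fixes notation. Section 3 constructs convergent designs, Section 4 proves the lower bounds, and Section 5 gives examples and the comparison with interpolation.

## 2 Preliminaries

### 2.1 Designs and Lebesgue Constants

Let $k$ be a continuous universal kernel on a compact set $T_0$, with RKHS $\mathcal H$. A design is any nonzero finite dimensional space $V$ of real finite signed measures on $T_0$. Universality makes $\Gamma$ invertible. The operator $P_V$ is an idempotent of rank $\dim V$ on $C(T_0)$, and on $\mathcal H$ it is the orthogonal projection onto $KV$. Its norm $\Lambda(V)\ge1$ on $C(T_0)$ is the *Lebesgue constant*, and
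$$\|g-P_Vg\|_\infty\le(1+\Lambda(V))\operatorname{dist}(g,KV).\tag{1}$$
Along a convergent sequence, $\dim V\to\infty$ and $\Lambda(V)$ stays bounded, by the Banach–Steinhaus theorem.

If the process lives on a larger set $T$, its conditional mean there is the minimal norm extension of $P_Vg$. Convergence on $T_0$ is therefore necessary for uniform convergence on $T$ to an extension of $g$. It is also sufficient when the extension operator is bounded in the supremum norm, as it is when $k$ is a product kernel on a compact product space and $T_0$ is a slice.

### 2.2 Stationary Kernels on the Torus

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized Lebesgue measure. On $\mathbb T^d$ we consider
$$k(s,t)=\sum_{\xi\in\mathbb Z^d}\lambda_\xi e^{i\xi\cdot(s-t)},\qquad \lambda_\xi=\lambda_{-\xi}>0,\qquad\sum_\xi\lambda_\xi<\infty.\tag{2}$$
Let $\Pi_n$ be the real trigonometric polynomials of degree at most $n$ in each variable, also regarded as densities of measures. The *Fourier matrix* of an operator $P$ has as its entry $P_{\xi\xi'}$ the $\xi$-th Fourier coefficient of $Pe^{i\xi'\cdot s}$. Complexifying a real operator on $C(\mathbb T^d)$ does not change its norm.

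The map $f\mapsto(\hat f(\xi)/\sqrt{\lambda_\xi})$ is unitary from the complexification of $\mathcal H$ onto $\ell^2(\mathbb Z^d)$. It sends $K\nu$ to $(\sqrt{\lambda_\xi}\,\hat\nu(\xi))$. If $Q$ is the orthogonal projection onto the span of these vectors for $\nu\in V$, then
$$(P_V)_{\xi\xi'}=\sqrt{\lambda_\xi/\lambda_{\xi'}}\;Q_{\xi\xi'}.\tag{3}$$

### 2.3 Multiplier Norms

For a summable sequence $a$ on $\mathbb Z$, put $\check a(\theta)=\sum_\eta a(\eta)e^{i\eta\theta}$ and $\|a\|_*=\|\check a\|_{L^1(\mathbb T)}$. This is the norm of $a$ as a Fourier multiplier on $C(\mathbb T)$. It is submultiplicative, invariant under shifts and reflection, and at most $\|a\|_{\ell^2}$. Averaging the conjugates of an operator $P$ on $C(\mathbb T)$ by translations shows that its diagonal, if summable, satisfies
$$\|(P_{\xi\xi})_\xi\|_*\le\|P\|.\tag{4}$$
For a matrix of sequences, set $\|F\|_*=\max_x\sum_y\|F_{xy}\|_*$.

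For $\ell\ge1$, call $a$ an *$\ell$-bump* if it is supported in an interval of length $O(\ell)$, with $a=O(1)$ and $a(\eta+1)-a(\eta)=O(1/\ell)$. The implied constants will always be absolute.

**Lemma 2.1.** *(i) Every $\ell$-bump has $\|a\|_*\le C$.*

*(ii) Let $h\ge1$ be an integer, let $b$ be supported in an interval of length at most $h$, and let $c$ be finitely supported. Then $a(\eta)=\sum_ic(i)\,b(\eta-hi)$ satisfies $\|a\|_*\le C\|b\|_*\|c\|_*$.*

*Proof.* (i) Split the integral at $|\theta|=1/\ell$. By the Cauchy–Schwarz inequality and Parseval's identity, $\|a\|_*\le C\ell^{-1/2}\|a\|_2+C\ell^{1/2}\|a(\cdot+1)-a\|_2\le C$.

(ii) We have $\check a(\theta)=\check c(h\theta)\check b(\theta)$, and the first factor has period $2\pi/h$. After a shift, $\check b$ has degree at most $h$, so Bernstein's inequality gives
$$\frac1h\sum_{j=0}^{h-1}\big|\check b(\theta+2\pi j/h)\big|\le\|\check b\|_1+\frac{2\pi}h\|\check b'\|_1\le C\|b\|_*.$$
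Multiply by $|\check c(h\theta)|$ and integrate. □

## 3 Constructing Convergent Designs

### 3.1 A Matrix Model

A scalar multiplier that jumps from one to zero between two long constant stretches has a logarithmically large norm. We show that a multiplier whose values are projection matrices can pass from $I$ to $0$ with bounded norm.

Each basis vector must still be deleted abruptly at some frequency. Before deleting it, we rotate it through auxiliary coordinates on dyadically shrinking scales, which spreads the logarithm over many rows. Deleting the vectors along an arithmetic progression lets them share these coordinates. The rotations come from a quadratic partition of unity, as in wavelet theory.

**Lemma 3.1.** *Let $r=2^J$ and $L$ be powers of two, both at least $2$, with $(J+2)\log_2L\le2r$. Let $E$ be the projection of $\mathbb R^{9r}$ onto its first $r$ coordinates. There are orthogonal projections $F(\eta)$ of $\mathbb R^{9r}$, $\eta\in\mathbb Z$, such that*
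$$F(\eta)=E\quad(\eta\le-rL),\qquad F(\eta)=0\quad(\eta\ge rL),$$
*and $\|\beta F\|_*\le C$ for every $rL$-bump $\beta$.*

*Proof.* Write $rL=2^H$. Let $\varphi(u)=\cos(\pi u/2)$ for $|u|\le1$ and $\varphi(u)=0$ otherwise. For integers $t\ge1$ put
$$\phi_j(t)=\varphi(\log_2t-j)\quad(0\le j<H),\qquad\phi_H(t)=\varphi(\min\{\log_2t-H,0\}),$$
and let all of these vanish for $t\le0$. Then $\sum_j\phi_j(t)^2=\mathbb I(t\ge1)$. For $j<H$, the sequence $\phi_j$ is a $2^j$-bump supported in $(2^{j-1},2^{j+1})$.

For $j<H$ let $q_j=\max\{1,2^{j+1}/L\}$, so that $q_{H-1}=r$. For $1\le i\le r$ let $D(i)=\min\{i,r+1-i\}$, and put
$$\psi_{jl}(i)=\varphi\big(\log_2(D(i)+q_j)-l\big),\qquad\log_2q_j\le l\le J+1.$$
Since $q_j<D(i)+q_j\le2r$, we have $\sum_l\psi_{jl}(i)^2=1$.

Besides the main coordinates $1,\dots,r$, introduce an auxiliary coordinate $(j,\rho,l)$ for each such $j,l$ and each residue $\rho$ modulo $q_j$. Their number is
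$$(J+2)\log_2L+\sum_{a=1}^J2^a(J+2-a)\le2r+6r,$$
so they fit in $\mathbb R^{9r}$. With $e$ denoting coordinate vectors, define
$$w_i(\eta)=\phi_H(iL-\eta)\,e_i+\sum_{j<H}\sum_l\phi_j(iL-\eta)\,\psi_{jl}(i)\,e_{(j,\,i\bmod q_j,\,l)},$$
$$F(\eta)=\sum_{i=1}^rw_i(\eta)w_i(\eta)^\top.$$
The vector $w_i(\eta)$ has length one if $\eta<iL$ and is zero otherwise. If $i\ne i'$ are congruent modulo $q_j$, then $|iL-i'L|\ge2^{j+1}$, so $\phi_j(iL-\eta)\phi_j(i'L-\eta)=0$. The vectors $w_i(\eta)$ therefore have disjoint supports, and $F(\eta)$ is an orthogonal projection. Its values for $|\eta|\ge rL$ are as stated.

It remains to show that each row of $\beta F$ has boundedly many nonzero entries, each of bounded norm.

A main coordinate $i$ is linked only to itself and to the two coordinates $(H-1,\,i\bmod r,\,l)$. Each of these is linked to no other main coordinate. The corresponding entries of $\beta F$ are $rL$-bumps.

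The entry of $F$ between $(j,\rho,l)$ and $(j',\rho',l')$ is
$$\sum_{i\equiv\rho\ (q_j),\ \ i\equiv\rho'\ (q_{j'})}(\psi_{jl}\psi_{j'l'})(i)\,(\phi_j\phi_{j'})(iL-\eta).\tag{5}$$
It vanishes unless $|j-j'|\le1$, in which case $q_j/q_{j'}\in\{\frac12,1,2\}$. It then vanishes unless $|l-l'|\le2$ and $\rho'$ is one of at most two residues compatible with $\rho$. This leaves at most $30$ entries per row.

Let $q=\max\{q_j,q_{j'}\}$ and write $i=i_0+qi'$ in (5). The sum has the form in Lemma 2.1(ii), with $h=qL$, with $b$ a $2^j$-bump, and with
$$c(i')=(\psi_{jl}\psi_{j'l'})(i_0+qi'),$$
extended by zero outside $1\le i\le r$.

On $[1,r]$, the product $\psi_{jl}\psi_{j'l'}$ is $C2^{-l}$-Lipschitz and is supported within $2^{l+1}$ of the two endpoints. At the first and last members of the residue class we have $D(i)+q_j\le3q_j$, so the product vanishes there unless $2^l<6q_j$. In either case $c$ is a sum of at most two $(2^l/q_j)$-bumps. By Lemma 2.1, the entry (5) has bounded norm, and so does its product with $\beta$. □

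This removes one ninth of the coordinates. To remove all of them, we exchange the roles of $0$ and $I$ halfway through.

**Lemma 3.2.** *Let $r,L$ be as in Lemma 3.1 and let $m=16r$. There are orthogonal projections $G(\eta)$ of $\mathbb R^m$ with $G(\eta)=I$ for $\eta\le0$, $G(\eta)=0$ for $\eta\ge2mL$, and $\|\beta G\|_*\le C$ for every $mL$-bump $\beta$.*

*Proof.* Divide the coordinates into $16$ groups of size $r$. Let $E_g$ be the projection onto the groups with index greater than $g$, so that $E_0=I$ and $E_{16}=0$. Put $\eta_g=(2g-1)rL$.

For $1\le g\le16$, let $F_g$ be a copy of $F$ whose main coordinates form group $g$. Its other $8r$ coordinates are groups $9,\dots,16$ if $g\le8$, and groups $1,\dots,8$ if $g\ge9$. Define
$$G_g(\eta)=\begin{cases}E_{g-1}-F_g(\eta_g-\eta),&g\le8,\\ E_g+F_g(\eta-\eta_g),&g\ge9.\end{cases}$$
In the first case the range of $F_g$ lies in that of $E_{g-1}$, and in the second it is orthogonal to that of $E_g$. So $G_g$ is projection valued. It equals $E_{g-1}$ for $\eta\le\eta_g-rL$ and $E_g$ for $\eta\ge\eta_g+rL$.

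The function $G=\sum_{g=1}^{16}G_g-\sum_{g=1}^{15}E_g$ agrees with $G_g$ on $[\eta_g-rL,\eta_g+rL]$ and has the stated values outside these intervals. The norm bound follows from Lemma 3.1, since there are boundedly many terms. □

### 3.2 Banded Projections

We now transfer the matrix model to the circle.

**Theorem 3.3.** *For every large power of two $n$, there are an integer $m\le C\log n\log\log n$ and an orthogonal projection $Q$ of $\ell^2(\mathbb Z)$ with real entries such that:*

1. *$Q_{-\xi,-\xi'}=Q_{\xi\xi'}$;*
2. *$Q\delta_\xi=\delta_\xi$ for $|\xi|\le n$, and $Q\delta_\xi=0$ for $|\xi|\ge2n$;*
3. *$Q_{\xi\xi'}=0$ for $|\xi-\xi'|\ge2m$;*
4. *the operator on $C(\mathbb T)$ with Fourier matrix $Q$ has norm at most $C$.*

*The constant $C$ is absolute.*

*Proof.* Let $r$ be the least power of two exceeding $\log_2n\cdot\log_2\log_2n$. Put $m=16r$ and $L=n/(8m^2)$. For large $n$, Lemma 3.2 applies and provides $G$.

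Let $\zeta(t)=\sin(\frac\pi2(t+\frac12))$ on $[-\frac12,\frac32]$ and $\zeta=0$ elsewhere. For $0\le x<m$ put
$$h_x(\xi)=\sqrt{\frac2m}\;\zeta\Big(\frac{\xi+1/2}m\Big)\cos\big(s_x(\xi+\tfrac12)\big),\qquad s_x=\frac{\pi(x+1/2)}m.$$
The shifts $h_{x,\eta}=h_x(\cdot-m\eta)$, $\eta\in\mathbb Z$, form an orthonormal basis of $\ell^2(\mathbb Z)$. This is the discrete local cosine basis [Malvar, 1990; Coifman and Meyer, 1991].

The sampled window has $\ell^1$ norm $O(m)$, and its second differences have $\ell^1$ norm $O(1/m)$. Hence
$$|\check h_x(s)|\le C\sqrt m\sum_\pm\big(1+m\operatorname{dist}(s,\pm s_x)\big)^{-2},$$
and consequently
$$\sum_x|\check h_x(s)|\le C\sqrt m,\qquad\sum_{j=0}^{m-1}|\check h_y(t+2\pi j/m)|\le C\sqrt m.\tag{6}$$

For a matrix function $B$, define
$$U[B]=\sum_\eta\sum_{x,y}B_{xy}(\eta)\,h_{x,\eta}h_{y,\eta}^\top.$$
If $B$ is finitely supported, the operator with Fourier matrix $U[B]$ has integral kernel
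$$\sum_{x,y}\check h_x(s)\,\overline{\check h_y(t)}\;\check B_{xy}(m(s-t)).$$
The last factor has period $2\pi/m$ in $t$. The second bound in (6) therefore gives
$$\int|\check h_y(t)|\,|\check B_{xy}(m(s-t))|\,dt\le Cm^{-1/2}\|B_{xy}\|_*.$$
Summing with the first bound in (6), we obtain
$$\|U[B]\|_{C(\mathbb T)\to C(\mathbb T)}\le C\|B\|_*.\tag{7}$$

Let $\tilde G(\eta)=G(\eta-n/m)$ and $R=U[\tilde G]$. This is an orthogonal projection of $\ell^2(\mathbb Z)$. The vector $h_{x,\eta}$ is supported in $m\eta+[-m/2,3m/2)$, and $2mL=n/(4m)$. So $R$ has property 3, fixes $\delta_\xi$ for $\xi\le n$, and annihilates $\delta_\xi$ for $\xi\ge2n$.

Let $Q$ agree with $R$ on nonnegative indices and with its mirror image on nonpositive indices, and let it vanish between indices of opposite sign. Then $Q$ is an orthogonal projection with properties 1–3.

For property 4, let $\chi_0(\xi)=(1-|\xi|/n)_+$. Let $\chi_+$ be piecewise linear, supported in $[0,3n]$, with values $0,1,1,0$ at $0,n,2n,3n$, and let $\chi_-(\xi)=\chi_+(-\xi)$. These are $n$-bumps, and their sum is one on $[-2n,2n]$. Regarding them as diagonal matrices,
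$$Q=\chi_0+Q\chi_++Q\chi_-.$$
If $\beta$ is an $(n/m)$-bump equal to one on $|\eta|\le4n/m$, then $Q\chi_+=R\chi_+=U[\beta\tilde G]\chi_+$. As $n/m=8mL$, this operator has bounded norm by (7), Lemma 3.2 and Lemma 2.1(i). The term $Q\chi_-$ is its mirror image. □

### 3.3 Conditioning

The same projections serve every kernel whose spectrum changes by a bounded factor across the band.

**Theorem 3.4.** *Let $d\ge1$, and let $k$ be the kernel (2) with $\lambda_\xi=e^{-\omega(\xi)}$. Suppose that $\omega$ is smooth outside a ball in $\mathbb R^d$, where it satisfies*
$$|\partial^\alpha\omega(\xi)|\le C_\alpha\frac{|\xi|^{1-|\alpha|}}{\log|\xi|\,\log\log|\xi|}\qquad\text{for all }\alpha\ne0.\tag{8}$$
*Then for every large power of two $n$ there is a design $V_n$ with $\Pi_n\subset V_n\subset\Pi_{2n}$ and $\Lambda(V_n)\le C$, where $C$ does not depend on $n$. Consequently,*
$$\|g-P_{V_n}g\|_\infty\le(1+C)\operatorname{dist}(g,\Pi_n)\qquad\text{for all }g\in C(\mathbb T^d).$$

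*Proof.* Take $Q$ from Theorem 3.3 and let $\mathbf Q=Q^{\otimes d}$. As a Fourier matrix, $\mathbf Q$ has bounded norm on $C(\mathbb T^d)$. Let $V_n$ consist of the real trigonometric polynomials $v$ for which $(\sqrt{\lambda_\xi}\,\hat v(\xi))$ lies in the range of $\mathbf Q$. That range is invariant under $z(\xi)\mapsto\overline{z(-\xi)}$, so it is spanned by these vectors. Property 2 gives $\Pi_n\subset V_n\subset\Pi_{2n}$.

An off-diagonal entry $\mathbf Q_{\xi\xi'}$ can be nonzero only if $n\le|\xi|_\infty\le2n$ and $|\xi'-\xi|_\infty\le2m$. Fix a smooth function $\kappa(u,v)$, compactly supported in $\{u\ne0\}$, that equals one when $1\le|u|_\infty\le2$ and $|v|_\infty\le2$. Put
$$\Phi(u,v)=\kappa(u,v)\Big(\exp\big\{\tfrac12\omega(nu+mv)-\tfrac12\omega(nu)\big\}-1\Big).$$
By (3),
$$(P_{V_n})_{\xi\xi'}=\mathbf Q_{\xi\xi'}+\Phi\Big(\frac\xi n,\frac{\xi'-\xi}m\Big)\mathbf Q_{\xi\xi'}.$$

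The exponent in $\Phi$ equals $\frac m2\int_0^1v\cdot\nabla\omega(nu+tmv)\,dt$. By (8) and $m\le C\log n\log\log n$, it and each of its derivatives are bounded on the support of $\kappa$, uniformly in $n$. Hence
$$\Phi(u,v)=\iint\Psi(y,z)\,e^{i(y\cdot u+z\cdot v)}\,dy\,dz$$
with $\|\Psi\|_{L^1}$ bounded uniformly in $n$.

Multiplying the entries of $\mathbf Q$ by $e^{i(y\cdot\xi/n+z\cdot(\xi'-\xi)/m)}$ composes the operator with a translation on each side, which preserves its norm. Thus $\Lambda(V_n)\le(1+\|\Psi\|_{L^1})\|\mathbf Q\|\le C$. The error bound follows from (1), since $KV_n\supset\Pi_n$. □

The designs are nested, so they come from a single Rayleigh–Ritz basis, and one prior attains the best trigonometric rate for every degree of smoothness of $g$.

The whole conditional law also converges. If $X$ has continuous paths, this law is that of $P_{V_n}g+X-P_{V_n}X$. The uniform distance of this process from $g$ is at most $C\operatorname{dist}(g,\Pi_n)+C\operatorname{dist}(X,\Pi_n)$, which tends to zero.

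## 4 Lower Bounds for Arbitrary Designs

The Kharshiladze–Lozinski theorem bounds a projection from below when its range is a full space of polynomials [Cheney, 1966]. Here the range is arbitrary, and we use orthogonality in $\mathcal H$ instead.

### 4.1 A Littlewood-Type Inequality

The next lemma uses the test function of McGehee et al. [1981], adapted to coefficients that need not be bounded below.

**Lemma 4.1.** *Let $m,\Lambda\ge1$, and let $a$ be a real summable sequence with $\|a\|_*\le\Lambda$. Suppose that $0\le a(\xi)\le1$ for $\xi\ge n_0$, and that*
$$\sum_{\xi\ge n}a(\xi)\le m\Big(m+\sum_{\xi\ge n}a(\xi)^2\Big)\qquad\text{for all }n\ge n_0.\tag{9}$$
*Then $\sum_{\xi\ge n_0}a(\xi)\le e^{Cm\Lambda}$, with $C$ absolute.*

*Proof.* Put $S(n)=\sum_{\xi\ge n}a(\xi)^2$. By (9) we may assume $S(n_0)\ge4m$. Let $J$ be the largest integer with $4^Jm\le S(n_0)$. For $1\le j\le J$, let $n_j$ be the largest $n$ with $S(n)\ge4^jm$, so that $S(n_j)\le2\cdot4^jm$. With $\epsilon=1/34$, define
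$$f_j(s)=\frac\epsilon{4^jm^2}\sum_{\xi\ge n_j}a(\xi)e^{i\xi s}.$$
Then $\|f_j\|_\infty\le3\epsilon$ by (9). Also $\|f_j\|_2\le\sqrt2\,\epsilon\,2^{-j}m^{-3/2}$ and $\int f_j\overline{\check a}\ge\epsilon/m$.

Let $h_j$ be the function in the Hardy space $H^2$ with real mean and real part $-\log(1-|f_j|)$. This real part lies between $0$ and $2|f_j|$, so $\|h_j\|_2\le4\epsilon\,2^{-j}m^{-3/2}$. Set $\Phi_0=0$ and $\Phi_j=e^{-h_j}\Phi_{j-1}+f_j$. By induction $|\Phi_j|\le1$, and
$$\Phi_J=\sum_{j=1}^Jf_j\exp\Big(-\sum_{j<l\le J}h_l\Big).$$

The $j$-th term has spectrum in $[n_j,\infty)$. Since $|1-e^{-z}|\le|z|$ for $\operatorname{Re}z\ge0$, it differs from $f_j$ by at most $12\epsilon^22^{-j}m^{-3/2}$ in $L^2$. The real part of its pairing with $\check a$ is therefore at least
$$\frac\epsilon m-12\epsilon^22^{-j}m^{-3/2}S(n_j)^{1/2}\ge\frac{\epsilon-17\epsilon^2}m=\frac1{68m}.$$
Summing over $j$ gives $J\le68m\Lambda$. By (9), $\sum_{\xi\ge n_0}a(\xi)\le m^2(1+4^{J+1})\le e^{Cm\Lambda}$. □

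This shows that the bandwidth in Theorem 3.3 is optimal up to the factor $\log\log n$. Suppose that an orthogonal projection $Q$ of rank $N$ has bandwidth $b\ge1$ and norm $\Lambda$ on $C(\mathbb T)$. Its diagonal $p$ satisfies
$$p(\xi)=\sum_{\xi'}|Q_{\xi\xi'}|^2\le\tfrac12\sum_{|\xi'-\xi|\le b}\big(p(\xi)^2+p(\xi')^2\big).$$
So (9) holds for all $n$ with $m=2b+1$. Together with (4), the lemma gives $\log N\le Cb\Lambda$.

### 4.2 Exponential Decay on the Circle

**Theorem 4.2.** *Let $k$ be the kernel (2) with $d=1$. Let $A\ge1$, $0<\gamma\le1$ and $D\le\infty$, and suppose that*
$$\lambda_{\xi'}\le Ae^{-\gamma(\xi'-\xi)}\lambda_\xi\qquad\text{for all integers }0\le\xi\le\xi'\le D.\tag{10}$$
*Let $V$ be any design of dimension $N$, contained in $\Pi_D$ if $D<\infty$. Then $\Lambda=\Lambda(V)$ satisfies*
$$\Lambda\log(2A\Lambda/\gamma)\ge c\,\gamma\log N,$$
*with $c>0$ absolute. In particular, if (10) holds with $D=\infty$, no sequence of designs is convergent.*

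*Proof.* Let $Q$ be as in (3), and put $p(\xi)=Q_{\xi\xi}$. This sequence is even, takes values in $[0,1]$, and has sum $N$. By (3) and (4), $\|p\|_*\le\Lambda$.

The entries of $P_V$ are bounded by $\Lambda$, and $Q$ is Hermitian and supported on $|\xi|,|\xi'|\le D$. Writing $\Delta=\big||\xi|-|\xi'|\big|$, we obtain from (3) and (10) that
$$|Q_{\xi\xi'}|^2\le A\Lambda^2e^{-\gamma\Delta}.$$
Positivity of $Q$ also gives $|Q_{\xi\xi'}|^2\le p(\xi)p(\xi')$.

Let $b=4+\log(A\Lambda^2/\gamma)$, $m=b/\gamma$ and $u=p^{2-2/b}\le1$. The geometric mean of the two bounds, with weights $1/b$ and $1-1/b$, gives
$$|Q_{\xi\xi'}|^2\le\frac e2\big(u(\xi)+u(\xi')\big)e^{-\Delta/m}.$$
Sum over all $\xi'$ and over $\xi\ge n$, where $n\ge0$, and use $p(\xi)=\sum_{\xi'}|Q_{\xi\xi'}|^2$. The terms with $|\xi'|<n$ contribute $O(m^2)$. Since $u$ is even, we find
$$\sum_{\xi\ge n}p(\xi)\le C_0m\Big(m+\sum_{\xi\ge n}u(\xi)\Big),\tag{11}$$
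with an absolute $C_0\ge1$.

Let $\delta=(2C_0m)^{-2}$. Treating $p\le\delta$ and $p>\delta$ separately, and using $b\ge4$, gives
$$u\le\delta^{1/2}p+\delta^{-2/b}p^2.$$
Here $\delta^{-2/b}\le C$, because $\log m\le2b$. Substitute in (11) and absorb the first term on the left. This proves (9) with $n_0=0$ and $Cm$ in place of $m$. Lemma 4.1 yields $N/2\le e^{Cm\Lambda}$, and the claim follows since $b\le C\log(2A\Lambda/\gamma)$. □

### 4.3 The Square Exponential Kernel on a Segment

We now turn to the setting of the reproduction experiment in Nicholson et al. [2022, Section 6.2], where the order of growth can be found exactly.

**Theorem 4.3.** *Let $k(s,t)=\exp\{-(s-t)^2/\ell^2\}$ on $[-1,1]$. There are constants $c,C>0$, depending only on $\ell$, such that for all $N\ge2$,*
$$c\log N\le\inf_{\dim V=N}\Lambda(V)\le C\log N.$$
*Hence no sequence of designs is convergent.*

*Proof.* We have $k(s,t)=v(s)v(t)e^{\kappa st}$, with $v(s)=e^{-s^2/\ell^2}$ and $\kappa=2/\ell^2$. The operator $P_V$ for $k$ is the conjugate, by multiplication by $v$, of the operator $P_{vV}$ for $e^{\kappa st}$. So we may take $k(s,t)=e^{\kappa st}$. The functions $s^n/\beta_n$, with $\beta_n=(n!/\kappa^n)^{1/2}$, are then an orthonormal basis of $\mathcal H$.

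*Chebyshev coordinates.* Let $\tau_n(\cos\theta)=\cos n\theta$, and let $a_n(f)$ be the coefficient of $\tau_n$ in $f$. Put $W_n=2^n\beta_n$.

The coefficient of $\tau_{n-2j}$ in $s^n$ is at most $2^{1-n}\binom nj$. The coefficient of $s^{n-2j}$ in $\tau_n$ is at most $2^{n-2j}\binom nj$ in modulus. Also $n!/(n-2j)!\ge(n/e)^{2j}$. Hence both change of basis matrices between $(s^n/\beta_n)$ and $(\tau_n/W_n)$ have $(n-2j,n)$ entry at most $2(\kappa e/4)^j/j!$ in modulus, and no other entries. Both are bounded on $\ell^2$, so
$$\|f\|_{\mathcal H}^2\asymp\sum_nW_n^2a_n(f)^2.\tag{12}$$
Since $W_{n+1}/W_n=2\sqrt{(n+1)/\kappa}$, we have, for $\vartheta\in\{\frac12,2\}$ and $n\ge1$,
$$\sum_{j<n}(W_j/W_n)^\vartheta+\sum_{j>n}(W_n/W_j)^\vartheta\le Cn^{-\vartheta/2}.\tag{13}$$

*Upper bound.* Let $V$ be spanned by the functionals $a_0,\dots,a_{N-1}$, and let $g_N=\sum_{n<N}a_n(g)\tau_n$. Then $P_Vg=P_Vg_N$, so
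$$\|P_Vg\|_{\mathcal H}\le\|g_N\|_{\mathcal H}\le CW_{N-1}\|g\|_\infty.$$
The functions $P_Vg$ and $g_N$ have the same first $N$ coefficients. By (12) and (13), the remaining coefficients of $P_Vg$ have absolute sum at most $C\|g\|_\infty$. The classical bound $\|g_N\|_\infty\le C\log N\,\|g\|_\infty$ completes this part.

*Lower bound.* Let $\dim V=N$ and $\Lambda=\Lambda(V)$. We may assume that $N$ is large and $\Lambda\le\log N$. Put $P_{nj}=a_n(P_V\tau_j)$, so that $|P_{nj}|\le2\Lambda$, and put $Q_{nj}=W_nP_{nj}/W_j$. By (12), $Q$ is an idempotent of rank $N$ on $\ell^2$, with norm at most $C$. Thus
$$q_n=\sum_j(Q_{nj}^2+Q_{jn}^2)\quad\text{satisfies}\quad q_n\le C,\qquad\sum_nq_n\le CN.$$

Let $p_n=Q_{nn}$, a summable sequence, and let $\epsilon_n\in\{0,1\}$ be nearest to $p_n$. Idempotence gives $p_n-p_n^2=\sum_{j\ne n}Q_{nj}Q_{jn}$. In each product, the factor above the diagonal is at most $2\Lambda W_{\min(j,n)}/W_{\max(j,n)}$ in modulus. By (13) and the Cauchy–Schwarz inequality,
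$$|p_n-\epsilon_n|^2\le4|p_n-p_n^2|^2\le C\Lambda^2q_n/n\qquad(n\ge1).\tag{14}$$

Let $M=\lfloor N/4\rfloor$. We claim that $\epsilon_n=1$ for at least $N/2$ indices $n\ge2M$. Suppose that $f$ lies in the range of $P_V$, and that $a_n(f)=0$ whenever $n<M$ or $\epsilon_n=1$. The bounded sequence $z_n=W_n^{1/2}a_n(f)$ satisfies
$$z_n=p_nz_n+\sum_{j<n}(W_j/W_n)^{1/2}Q_{nj}z_j+\sum_{j>n}(W_n/W_j)^{1/2}P_{nj}z_j.$$
For $n\ge M$ with $\epsilon_n=0$, the bounds (13) and (14) give $|z_n|\le C\Lambda M^{-1/4}\sup_j|z_j|$. The factor is less than one, so $f=0$. These coefficient conditions must therefore number at least $N$, which proves the claim.

Finally, substitute $s=\cos\theta$ and apply $P_V$ to the even part of a function on $\mathbb T$. This gives an operator of norm at most $\Lambda$ on $C(\mathbb T)$, whose Fourier matrix has diagonal entry $p_{|\xi|}/2$ for $\xi\ne0$. Let $\chi$ be an $M$-bump that equals one on $[-M,M]$ and vanishes for $|\xi|\ge2M$. By (4) and (14), the sequence $a(\xi)=(1-\chi(\xi))\epsilon_{|\xi|}$ satisfies
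$$\|a\|_*\le C\Lambda+C\Big(\sum_{n\ge M}|p_n-\epsilon_n|^2\Big)^{1/2}\le C\Lambda.$$
It is finitely supported and takes only the values $0$ and $1$ for $\xi\ge2M$. Lemma 4.1 with $m=1$ and $n_0=2M$ gives $N/2\le e^{C\Lambda}$. □

## 5 Examples and Comparison with Interpolation

### 5.1 Point Designs

For the kernels in this subsection, spectral truncation is the Fourier partial sum, whose Lebesgue constants are unbounded. The next proposition shows that interpolation fails as well, so general functionals are needed in Theorem 3.4.

We use the following theorem of Beurling [1989]. Let $B_\sigma$ be the space of entire functions of exponential type at most $\sigma$ that are bounded on $\mathbb R$, and let $Y\subset\mathbb R$ be uniformly discrete. Then every bounded sequence on $Y$ extends to an element of $B_\sigma$ if and only if the upper uniform density of $Y$ is less than $\sigma/\pi$.

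**Proposition 5.1.** *Let $d=1$ and $\lambda_\xi=\exp(-|\xi|^a)$ with $0<a<1$. No sequence of designs, each spanned by point masses, is convergent.*

*Proof.* Suppose that node sets $Z$ with $|Z|\to\infty$ have bounded Lebesgue constants. Let $\chi_z$, $z\in Z$, be the cardinal functions. After a rotation, $A=\max_z\|\chi_z\|_{\mathcal H}$ is attained at $z=0$. Since $\|f'\|_\infty\le C\|f\|_{\mathcal H}$ and the least gap in $Z$ tends to zero, we have $A\to\infty$. Define $n$ by $A^2=\exp(n^a)$.

For fixed $\epsilon\in(0,1)$, the Cauchy–Schwarz inequality shows that the part of $\chi_z$ with frequencies $|\xi|>(1+\epsilon)n$ is $o(1/n)$ in $C^1$, uniformly in $z$. The $\chi_z$ are uniformly bounded, so Bernstein's inequality gives $\|\chi_z'\|_\infty\le Cn$. Thus $Z$ is $c/n$-separated and $|Z|\le Cn$.

Put $c_z=\langle\chi_z,\chi_0\rangle_{\mathcal H}/A^2$, so that $|c_z|\le1=c_0$. Interpolation errors are orthogonal to $\chi_0$. Hence, for trigonometric polynomials $f$ of degree at most $(1-\epsilon)n$,
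$$\Big|\sum_zc_zf(z)\Big|=\frac{|\langle f,\chi_0\rangle_{\mathcal H}|}{A^2}\le\frac{\|f\|_{\mathcal H}}A=o(1)\|f\|_\infty.\tag{15}$$

Lift $Z$ periodically to $\mathbb R$ and dilate it by $n$. Along a subsequence, these sets converge locally to a uniformly discrete set $Y\ni0$, and the coefficients converge to numbers $c_y$ with $c_0=1$.

Given bounded data on $Y$, transfer them to the nearby dilated nodes in slowly growing windows, and interpolate. The dilated interpolants are uniformly bounded. For each $\epsilon$, they lie within $o(1)$ of functions in $B_{1+\epsilon}$. A locally uniform limit lies in $B_1$ and takes the given values. By Beurling's theorem, $Y$ has upper uniform density less than $1/\pi$, and so it is also interpolating for some $B_\sigma$ with $\sigma<1$.

Choose a function in $B_\sigma$ that equals one at $0$ and vanishes on the rest of $Y$. Multiply it by a Schwartz function that has sufficiently small spectrum and value one at $0$. The product $F$ is a Schwartz function with compact spectrum in $(-1,1)$. Applying (15) to $f(s)=\sum_{l\in\mathbb Z}F(n(s+2\pi l))$ and passing to the limit gives $0=\sum_yc_yF(y)=1$, a contradiction. □

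### 5.2 Families of Kernels

**Corollary 5.2.** *Let $T_0$ be the circle.*

*(i) For $\lambda_\xi=\exp(-|\xi|^a)$ with $a>0$, a convergent sequence of designs exists if and only if $a<1$. For $a<1$ it cannot consist of point designs.*

*(ii) Let $\lambda_\xi=\exp\{-|\xi|/\log^\beta(e+|\xi|)\}$, and consider sequences of designs $V_j\subset\Pi_{D_j}$ with $D_j\le(\dim V_j)^{O(1)}$. Such a sequence can be convergent if $\beta>1$, and cannot be if $0\le\beta<1$.*

*Proof.* Condition (8) holds for $a<1$ and for $\beta>1$, so Theorem 3.4 gives the existence statements. For $a\ge1$, condition (10) holds with $A=\gamma=1$ and $D=\infty$. Proposition 5.1 completes (i).

For $0\le\beta<1$, condition (10) holds with $A=1$ and $\gamma=(1-\beta)\log^{-\beta}(e+D_j)$. With $N=\dim V_j$, Theorem 4.2 then gives $\Lambda(V_j)\ge c(\log N)^{1-\beta}/\log\log N$ for large $N$. □

Theorem 3.4 also covers the periodic Matérn spectra $(1+|\xi|^2)^{-\nu-d/2}$, for every $\nu>0$ and every $d$.

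Theorem 4.2 covers the usual analytic kernels when the known set is the boundary of a disc. Restricted to a circle, the square exponential kernel is a multiple of $e^{\kappa\cos\theta}$. Its coefficients are modified Bessel functions, and they satisfy $\lambda_{\xi+1}/\lambda_\xi\le\kappa/(2\xi+2)$. The rational quadratic kernel is a multiple of $|1-\rho e^{i\theta}|^{-2b}$ for some $0<\rho<1$ and $b>0$, and the binomial series gives $\lambda_{\xi+1}/\lambda_\xi\le\rho(1+b/(\xi+1))$. Both satisfy (10) with $D=\infty$. For these kernels, every sequence of designs fails on some continuous boundary data.

## 6 Conclusions and Future Directions

Universality alone does not allow a Gaussian process to be conditioned on arbitrary continuous data by a convergent linear scheme. For the square exponential kernel on a segment or a circle, every choice of functionals fails. On a segment the best choice loses only a logarithm. For periodic kernels with regular spectra, a suitable Rayleigh–Ritz basis restores convergence almost up to exponential spectral decay. On the circle this includes kernels for which every choice of points fails.

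Some questions remain open here. Theorem 3.4 is proved on tori, and it gives convergence along dyadic degrees rather than after each added functional. The lower bounds are proved in dimension one, and the square exponential kernel on a higher dimensional box is a natural next case. Finally, we do not know whether the restriction on the degree in Corollary 5.2(ii) can be removed, or what happens at $\beta=1$.
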